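# Production from Dependence in Causal Justifications of Fully Labelled Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why-not provenance describes how the truth of an atom depends on which rules of a logic program are kept. Extended Causal Justifications (ECJ) describe which rules produce the atom, and separate them from enablers and inhibitors. It is known that ECJ determines this provenance. We prove converses for finite normal programs in which every rule has its own label. For stratified programs, any irredundant disjunction of prime implicants for the provenance of a single atom gives the ECJ value of that atom, up to the order of rule applications. For arbitrary normal programs, the same operation applied to truth in some stable model gives exactly the derivations that produce the atom in some stable model. Moreover, the well-founded provenance of all literals determines the entire ECJ model, order included. The single-atom justifications can be extracted in polynomial time from any disjunction of prime implicants equivalent to the provenance. Finally, for acyclic programs whose rules fail at random with arbitrary correlations, the effect of rule deletions on one atom determines the whole distribution of the derivations that produce it. Counterexamples show that the restrictions on labels, stratification and positive cycles cannot be dropped.

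## 1 Introduction

A true atom of a logic program can be explained by exhibiting the rules that derive it, or by saying which changes to the program would alter its truth. Both kinds of explanation have algebraic semantics. *Causal Graphs* (CG) record derivations (Cabalar et al. 2014). *Why-not Provenance* (WnP) records, in a Boolean formula over rule labels, the modified programs in which the atom holds (Damásio et al. 2013). The two approaches correspond to the two concepts of causation distinguished by Hall (2004), *production* and *counterfactual dependence*.

Cabalar and Fandinno (2016) combined them in *Extended Causal Justifications* (ECJ). In an ECJ value, a plain label $l$ is a productive cause, ${\sim}l$ is an *inhibitor*, and ${\sim}{\sim}l$ is an *enabler*. They showed that WnP is obtained by making the negation classical and forgetting the order of rule applications. This step identifies enablers with productive causes, and so WnP is regarded as unable to express production (see also Fandinno and Schulz 2019). We ask whether production can nevertheless be recovered from it.

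To see the difficulty, take their James Bond example and add a backup plan. A drug $d$ paralyses Bond ($p$) unless he has an antidote $a$, which he receives except on holidays $h$. If the drug is not poured, a henchman paralyses him with a dart. Today is a holiday and the drug is poured. This is program $P_1$:

$$r_1:\ p\leftarrow d,\ \mathit{not}\ a\qquad r_2:\ a\leftarrow \mathit{not}\ h\qquad r_3:\ p\leftarrow \mathit{not}\ d\qquad d\qquad h$$

Each fact is labelled by its own name. The ECJ value of $p$ is

$$(d*{\sim}{\sim}h)\cdot r_1\;+\;(d*{\sim}r_2)\cdot r_1\;+\;{\sim}d\cdot r_3. \tag{1}$$

Thus the drug produces the paralysis, the holiday enables it, and the dart is preempted. The provenance of $p$ has five prime implicants:

$$d\wedge h\wedge r_1,\quad d\wedge\neg r_2\wedge r_1,\quad \neg d\wedge r_3,\quad h\wedge r_1\wedge r_3,\quad \neg r_2\wedge r_1\wedge r_3. \tag{2}$$

The first treats the drug and the holiday alike. The fourth is also a minimal sufficient condition that holds today, yet it names the dart and omits the drug.

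The last two conjunctions in (2) are logically redundant, and the other three match the addends of (1). The minimal sets of rules that make $p$ true are $\{d,r_1\}$ and $\{r_3\}$, and these mark the productive causes. Our main result is that this procedure works for every finite stratified program in which each rule has its own label: *Boolean minimisation turns the counterfactual description of an atom into its causal justification*, up to the order of rule applications. It needs no knowledge of the rules behind the labels, or of any other atom. Under the stable model semantics, a corresponding result holds without stratification.

Section 2 fixes the definitions. Section 3 states the result for ECJ and shows its limits. Section 4 treats stable models and the order of rule applications. Section 5 studies the cost of recovery, and Section 6 considers rules that fail at random. Section 7 discusses related work. All proofs are in Appendix A.

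## 2 Derivations, Provenance and Causal Values

A *program* is a finite set of ground rules

$$r:\ X\leftarrow Y_1,\dots,Y_i,\ \mathit{not}\ Z_1,\dots,\mathit{not}\ Z_j .$$

It is *fully labelled* when its rules are in bijection with the set $Lb$ of labels. **Programs are fully labelled unless stated otherwise.** We identify a set $S\subseteq Lb$ with the corresponding subprogram. Two programs may attach different rules to the same label.

Let $\Gamma_S(I)$ be the least model of the reduct of $S$ by a set of atoms $I$. The stable models of $S$ are the fixpoints of $\Gamma_S$ (Gelfond and Lifschitz 1988). Its well-founded model consists of the true atoms $L_S=\mathrm{lfp}(\Gamma_S^2)$ and the non-false atoms $U_S=\Gamma_S(L_S)\supseteq L_S$ (Van Gelder 1989). We write $Cn(S)=\Gamma_S(\emptyset)$.

A program is *acyclic* if its dependency graph has no cycle, *tight* if it has no cycle of positive edges, and *stratified* if no cycle contains a negative edge. A stratified $S$ has the unique stable model $L_S=U_S$.

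**Definition 1 (Derivation).** A *derivation* of an atom $A$ is a minimal set $M$ of rules with $A\in Cn(M)$. Let $V$ be a derivation or a union of derivations. We say that $V$ is *active in a stable model* $I$ of $S$ if $V\subseteq S$ and no atom negated in $V$ belongs to $I$. It is *wf-active* in $S$ if $V\subseteq S$ and no such atom belongs to $U_S$. □

The active derivations are those that actually produce $A$. In $P_1$, the derivation $\{d,r_1\}$ of $p$ is active and $\{r_3\}$ is not.

**Definition 2 (Competitors).** For a set $V$ of rules, let $H(V)$ be its set of heads. The set $C(V)$ of *competitors* of $V$ consists of the rules outside $V$ whose head is in $H(V)$. We call $V$ *coherent* if no atom of $H(V)$ occurs negated in $V$. □

**Definition 3 (Provenance).** The Boolean functions $f^{wf}_A$ and $f^{st}_A$ on subsets of $Lb$ are given by

$$f^{wf}_A(S)=1\iff A\in L_S,\qquad f^{st}_A(S)=1\iff A\text{ is in some stable model of }S.\quad\square$$

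The two functions coincide for stratified programs.

We next recall ECJ from Cabalar and Fandinno (2016). Causal terms are built from labels with product $*$, sum $+$, application $\cdot$ and negation ${\sim}$. Their values form a distributive lattice with meet $*$, join $+$ and bounds $0,1$. Application is associative, has identity $1$ and annihilator $0$, distributes over sums, and satisfies $t\cdot u\le t*u$. Negation satisfies both De Morgan laws and

$$t*{\sim}t=0,\qquad {\sim}t+{\sim}{\sim}t=1,\qquad {\sim}{\sim}{\sim}t={\sim}t,\qquad {\sim}(t\cdot u)={\sim}(t*u).$$

We do not use the remaining axioms for application. CG values are defined in the same way, without negation.

Given an assignment $I$ of values to atoms, replace every $\mathit{not}\ Z$ in $P$ by ${\sim}I(Z)$. The causal operator maps $I$ to the least assignment under which $(\text{product of the body})\cdot r$ is below the value of the head, for every rule $r$. Let $\mathbb L_P$ be the least fixpoint of the square of this operator, and let $\mathbb U_P$ be its image under the operator. The *causal well-founded model* is

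$$\mathbb W_P(A)=\mathbb L_P(A),\quad \mathbb W_P(\mathit{not}\ A)={\sim}\mathbb U_P(A),\quad \mathbb W_P(\mathit{undef}\ A)={\sim}\mathbb W_P(A)*{\sim}\mathbb W_P(\mathit{not}\ A).$$

The map $\lambda^p$ reads both $*$ and $\cdot$ as $\wedge$, $+$ as $\vee$, and ${\sim}$ as $\neg$. The formula $\lambda^p(\mathbb W_P(A))$ denotes $f^{wf}_A$. It is the part of WnP that concerns only the deletion of rules (Cabalar and Fandinno 2016, Theorem 9).

We write $t\approx u$ when $t$ and $u$ become equal after identifying $\cdot$ with $*$. This forgets order but keeps producers and enablers apart. Indeed, $\approx$ is respected by evaluation in the chain $0<\frac12<1$, with both products read as minimum, ${\sim}0=1$ and ${\sim}\frac12={\sim}1=0$.

## 3 Recovering Extended Causal Justifications

For a consistent conjunction $D$ of labels and negated labels, let $D^+$ and $D^-$ be its positive and negated labels, and let $lab(D)=D^+\cup D^-$. A set $S$ *satisfies* $D$ if $D^+\subseteq S$ and $D^-\cap S=\emptyset$.

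A *prime implicant* of a Boolean function $f$ is a conjunction that implies $f$ and no longer does so if any literal is removed. A *prime DNF* of $f$ is a set of prime implicants whose disjunction is $f$. It is *irredundant* if no proper subset has the same disjunction (Quine 1952).

**Definition 4 (Causal reading).** A *support* of $f$ is a minimal set $M$ with $f(M)=1$. If $D^+$ contains exactly one support $M$, we call $M$ the *core* of $D$. The *causal reading* of $D$ is then

$$D^c\;=\;\prod_{l\in M}l\;*\prod_{l\in D^+\setminus M}{\sim}{\sim}l\;*\prod_{l\in D^-}{\sim}l.\quad\square$$

In any DNF of $f$, the supports are the minimal sets among the $D^+$. The causal reading can therefore be obtained from the formula alone.

**Theorem 1.** *Let $P$ be a fully labelled program, $A$ an atom, and $\mathcal D$ any irredundant prime DNF of $f^{wf}_A$. Then every member of $\mathcal D$ has a core. If $P$ is stratified, then*

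$$\sum_{D\in\mathcal D}D^c\;\approx\;\mathbb W_P(A).$$

*For arbitrary $P$, we have $\sum_{D\in\mathcal D}D^c\approx\sum_M\mathbb W_{P\setminus C(M)}(A)$, where $M$ ranges over the derivations of $A$.* □

In our running example, the first three conjunctions of (2) form the only irredundant prime DNF. Their causal readings add up to

$$d*r_1*{\sim}{\sim}h\;+\;d*r_1*{\sim}r_2\;+\;r_3*{\sim}d,$$

which is (1) without the order.

The reason is that deleting the competitors of a derivation $M$ destroys every other derivation of $A$. In a stratified program, this deletion does not change whether $M$ is active. The labels do not tell us which rules are the competitors, but the existence of this harmless deletion constrains every prime DNF enough to give the result.

Theorem 1 has two immediate consequences for stratified programs. First, atoms with the same provenance have the same ECJ value up to order, even if they belong to different programs over different atoms. Second, a DNF with the fewest literal occurrences is prime and irredundant, so a shortest DNF of the provenance always gives the causal justification.

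The following examples show that the qualifications are needed. Primality is one of them. If $r_1$ and $r_2$ are two facts for $p$, the irredundant DNF $r_1\vee(\neg r_1\wedge r_2)$ wrongly presents $r_2$ as preempted.

**Example 1 (Unlabelled rules).** A single unlabelled rule, which cannot be deleted, can hide an enabler. Let $P_2$ consist of

$$r_1:\ p\leftarrow d,\ \mathit{not}\ a\qquad a\leftarrow\mathit{not}\ h\qquad d\qquad h$$

where the rule for $a$ is unlabelled. Let $P_3$ consist of $r_1: p\leftarrow d,h$ and the same facts. In both, $p$ has provenance $d\wedge h\wedge r_1$. Its ECJ values are $(d*{\sim}{\sim}h)\cdot r_1$ and $(d*h)\cdot r_1$.

One unlabelled rule can also hide preemption. Take the labelled fact $a$ and the unlabelled rule $p\leftarrow a$, and add either $r:p\leftarrow\mathit{not}\ a$ or $r:p$. The provenance is $a\vee r$ in both cases, but the values are $a+{\sim}a\cdot r$ and $a+r$.

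Each pair of values is separated in the three-element chain by assigning $\frac12$ to $h$, respectively $a$, and $1$ to the other labels. □

**Example 2 (Self-enabling).** Let $P_4$ be

$$r_1:\ p\qquad r_2:\ p\leftarrow\mathit{not}\ c\qquad r_3:\ c\leftarrow\mathit{not}\ p$$

and let $P_5$ have $r_3:c\leftarrow\mathit{not}\ c$ instead. Corresponding subprograms give $p$ the same well-founded truth value. However,

$$\mathbb W_{P_4}(p)\approx r_1+r_2*{\sim}r_3+r_2*{\sim}{\sim}r_1,\qquad \mathbb W_{P_5}(p)\approx r_1+r_2*{\sim}r_3 .$$

These differ at $r_1=\frac12$ and $r_2=r_3=1$. In $P_4$, ECJ credits $r_2$ with producing $p$, although $r_2$ is enabled only because $p$ has already been produced. The last statement of Theorem 1 describes what is recovered in general: the value of each derivation when it receives no help from its competitors. □

## 4 Recovering Causal Graph Justifications

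A CG stable model assigns to each atom its value in the least CG model of a reduct. Up to order, the value of $A$ is the sum of the products $\prod M$ over the derivations active in the underlying stable model. These derivations can be recovered in the presence of arbitrary positive and negative cycles.

**Theorem 2.** *Let $P$ be a fully labelled program, $A$ an atom, and $\mathcal D$ any irredundant prime DNF of $f^{st}_A$. Then every member of $\mathcal D$ has a core. For all $M,S\subseteq Lb$, the following are equivalent:*

1. *$M$ is a derivation of $A$ that is active in some stable model of $S$;*
2. *$S$ satisfies a member of $\mathcal D$ with core $M$.* □

Taking $S=Lb$, the derivations that produce $A$ in some stable model of $P$ are exactly the cores of the negation-free members of $\mathcal D$. The literals outside the core give the enabling and inhibiting conditions, also when subprograms have many stable models or none.

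The provenance of one atom cannot determine order. The program $\{r_1:q,\ r_2:p\leftarrow q\}$ keeps the same provenance for $p$ when its labels are exchanged. The provenance of all literals does determine it. Let $J^P_S$ be the least CG model of the reduct of the subprogram $S$ of $P$ by $U_S$. For stratified $P$, this is the CG stable model of $S$.

**Theorem 3.** *Let $P$ and $Q$ be fully labelled programs over the same atoms and labels. Suppose that $\lambda^p(\mathbb W_P(\ell))=\lambda^p(\mathbb W_Q(\ell))$ for every literal $\ell$ of the form $X$ or $\mathit{not}\ X$. Then $J^P_S=J^Q_S$ for every $S$, and $\mathbb W_P=\mathbb W_Q$.* □

These are equalities of causal values, with order included, and no stratification is assumed. Hence, although $\lambda^p$ is not injective on values, it is injective on the causal well-founded models of fully labelled programs.

## 5 The Cost of Recovery

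Testing whether a conjunction is redundant in a DNF is coNP-complete in general. For provenance, a greedy procedure avoids this test. Given a prime DNF $\mathcal D$, do the following for each support $M$.

1. Set $R:=M$.
2. Call $D\in\mathcal D$ *open* if $lab(D)\not\subseteq R$ and $R\cup D^+$ contains no support other than $M$.
3. While there is an open conjunction, choose one that minimises $|D^+\setminus R|$ and add $lab(D)$ to $R$.
4. Select the conjunctions $D$ with $lab(D)\subseteq R$.

**Theorem 4.** *For fully labelled programs:*

1. *Given only a prime DNF of $f^{wf}_A$ or of $f^{st}_A$, the procedure runs in polynomial time. The selected conjunctions satisfy the conclusions of Theorem 1 or Theorem 2, respectively.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm decides from an arbitrary DNF of the provenance whether a given support is active, even for acyclic programs.* □

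On (2), the run for $M=\{r_3\}$ first chooses $\neg d\wedge r_3$, which adds $d$ to $R$. The two misleading conjunctions are then no longer open, because their label $r_1$ would complete the support $\{d,r_1\}$.

We may also have no formula and learn about the program by experiments. An *experiment* keeps a chosen set $T$ of rules and returns $f^{st}_A(T)$.

**Theorem 5.** *Consider an unknown fully labelled program with $n$ rules. Suppose we are given a support $M$ of $f^{st}_A$, a set $S\supseteq M$ and a bound $k\ge|C(M)|$. Whether $M$ is active in some stable model of $S$ can be decided with at most*

$$(|M|+2)\sum_{i\le k}\binom ni$$

*experiments. For $n=kq+2$ with $k\ge1$ and $q\ge2$, every randomised algorithm with error at most $1/3$ needs at least $q^k/3$ experiments in the worst case, even for acyclic programs with $|M|=1$.* □

For fixed $k$ and $|M|=1$, the cost is therefore $\Theta(n^k)$. Without a bound on $k$ it is exponential.

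## 6 Probabilities of Production

Suppose now that each individual in a population has a hidden set $\omega\subseteq Lb$ of working rules. We can disable rules, but we observe only how often $A$ holds. Can we tell how often a given derivation produced $A$, or how often several did so together?

**Definition 5 (Weighted program).** A *weighted program* is a program with a weight $w(\omega)\ge0$ for each $\omega\subseteq Lb$. A *case* of $S$ is a pair $(\omega,I)$, where $I$ is a stable model of $S\cap\omega$. Its weight is $w(\omega)$. The *response* $F(S)$ is the total weight of the cases with $A\in I$. For a nonempty union $V$ of derivations of $A$, let $N_V(S)$ be the total weight of the cases in which $V$ is active. □

If the program is stratified and $w$ is a probability distribution, these quantities are probabilities. No independence among rules is assumed. If $w$ gives weight $1$ to $Lb$ and $0$ to all other sets, they count stable models.

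**Theorem 6.** *Let $(P,w)$ and $(P',w')$ be fully labelled weighted programs over the same labels, in which atoms $A$ and $A'$ have the same response.*

1. *Let $V$ be a nonempty union of derivations of $A$ that is tight in $P$, with $N_V$ not identically zero. Then $V$ is a union of derivations of $A'$ in $P'$, and $N'_V=N_V$.*
2. *Suppose that $P$ and $P'$ are tight. For every $S$ and every nonempty family $\mathcal G$, the cases whose active derivations are exactly $\mathcal G$ have the same total weight in both programs.*

*Conversely, let $V$ be a coherent, non-tight union of derivations of $A$ in any fully labelled program. Then two probability distributions for that program give the same response and different values of $N_V(Lb)$.* □

A single derivation is always tight, so its weight is always determined by the response. For acyclic programs, the response determines the whole distribution of explanations, including the frequency of every pattern of overdetermination.

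Positive cycles are the exact obstruction for coherent unions. For instance, let $P_6$ consist of the six labelled rules

$$x\qquad y\qquad x\leftarrow y\qquad y\leftarrow x\qquad p\leftarrow x\qquad p\leftarrow y.$$

The response of $p$ determines the probability of each of its four derivations. It does not in general determine the probability that all four are active.

## 7 Conclusions and Other Related Work

For fully labelled stratified programs, the distinction between producers, enablers and preempted backups is already present in the counterfactual behaviour of the effect, and Boolean minimisation extracts it. Theorems 2 and 3 extend this to arbitrary normal programs in two ways, and Theorem 6 extends it to populations. Example 1 shows how the distinction can be lost when some rules cannot be disabled.

The proposal that causes are found in irredundant disjunctions of minimal sufficient conditions belongs to the regularity tradition of Mackie (1965) and Baumgartner (2013, 2015). Pearl (2000, Section 10.1) objected that logically equivalent conditions can hide different preemption structures. Theorems 1 and 2 give a setting in which minimisation provably agrees with an independently defined notion of production.

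The idea of examining a process with its rivals removed also has precedents. Hall (2004) approaches production through minimal sufficient sets in undisturbed copies of a process. Angluin et al. (2009) isolate paths in order to learn circuits from their output, using experiments that fix wires to chosen values. Hall's account refers to intermediate events, as does the recent definition of productive causation by Lee and Bareinboim (2026). Theorems 1, 2 and 6 use observations of the effect only.

For Datalog, Thapa and Staab (2026a, 2026b) characterise causes and responsibility by minimal supports and pairs of prime implicants, and Thapa (2026) treats the well-founded semantics. Their interventions change input facts, and their causes are defined from the resulting answers. They do not recover which derivations are active.

Rückschloß and Weitkämper (2023) reconstruct a class of acyclic positive ProbLog programs from their dependency graph and the joint distribution of all atoms. Theorem 6 uses interventions instead, and it allows negation, correlated failures and an unknown graph while observing one atom. In epidemiology, the fraction of cases produced by an exposure is in general not identifiable from its effect on incidence (Greenland and Robins 1988). Theorem 6 shows what is gained, in our setting, by a separate intervention for each rule. Its Lemma 7 is the analogue for rules of the domination theorem of Satyanarayana and Prabhakar (1978) for directed networks.

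Two questions remain open: which partial labellings still permit recovery, and how much of the order is determined by the provenance of a single atom.

## Appendix A. Proofs of Theorems and Auxiliary Results

### A.1 Isolating a derivation

**Lemma 1.** *Let $M$ be a derivation of $A$, and let $V$ be a nonempty union of derivations of $A$.*

1. *$M$ has one rule for each atom of $H(M)=Cn(M)$. Its rules can be listed so that each positive body atom is the head of an earlier rule and the rule for $A$, called the top rule, comes last. Every atom of $H(M)\setminus\{A\}$ occurs in a positive body of $M$.*
2. *Every derivation of $A$ disjoint from $C(V)$ is contained in $V$. In particular, $M$ is the only derivation of $A$ disjoint from $C(M)$.*

*Proof.* Ignoring negative literals, apply rules of $M$ one at a time, each adding a new atom, until $A$ is reached. By minimality all rules are used. A rule whose head is neither $A$ nor a positive body atom could be dropped. This proves 1.

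For 2, let $M'$ be a derivation disjoint from $C(V)$. In its listing, keep the rules with head in $H(V)$. They belong to $V$, so their positive body atoms are in $H(V)$ and are heads of earlier kept rules. The kept rules thus derive $A$, and by minimality they are all of $M'$. □

**Lemma 2.**

1. *An atom belongs to a stable model $I$ of $S$, respectively to $L_S$, iff one of its derivations is active in $I$, respectively wf-active in $S$. An active union of derivations has all its heads true and is coherent.*
2. *A coherent $T$ has the unique stable model $Cn(T)=L_T=U_T$.*
3. *Let $V\subseteq S$ be a union of derivations. If a set $I$ of atoms contains no atom negated in $V$, then $\Gamma_S(I)=\Gamma_{S\setminus C(V)}(I)$.*

*Proof.* Part 1 follows from $I=\Gamma_S(I)$, from $L_S=\Gamma_S(U_S)\subseteq U_S$, and from Lemma 1(1). For 2, all values of $\Gamma_T$ are subsets of $H(T)$, and $\Gamma_T(I)=Cn(T)$ for every $I\subseteq H(T)$. For 3, both reducts contain the positive parts of the rules of $V$. These derive $H(V)$, which includes the heads of all deleted rules. □

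Parts 2 and 3 of the next lemma are forms of the familiar cumulativity properties of the well-founded semantics (Dix 1995).

**Lemma 3.**

1. *For every $S$, there is $K\subseteq S$ consisting of one rule for each atom of $L_S$, such that $L_S\subseteq L_T$ whenever $K\subseteq T\subseteq S$.*
2. *If $T\subseteq S$ and $H(S\setminus T)\subseteq L_T$, then $S$ and $T$ have the same well-founded model.*
3. *The same holds if $T\subseteq S$ and $H(S\setminus T)\cap U_S=\emptyset$.*

*Proof.* For 1, put $L_0=\emptyset$, $U_i=\Gamma_S(L_i)$ and $L_{i+1}=\Gamma_S(U_i)$. Generate $L_{i+1}$ from $L_i$ one atom at a time, using rules with no negated atom in $U_i$. Let $K$ collect the rules used. Since the $U_i$ decrease, $L_{i+1}\subseteq\Gamma_K(U_i)$. If $L_i\subseteq L_T$, then

$$U_T=\Gamma_T(L_T)\subseteq\Gamma_S(L_i)=U_i,\qquad L_T=\Gamma_T(U_T)\supseteq\Gamma_K(U_i)\supseteq L_{i+1}.$$

The claim follows by induction.

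For 2, let $I\subseteq U_T$. Then $\Gamma_T(I)\supseteq L_T$ already contains the heads of the added rules, so $\Gamma_S(I)=\Gamma_T(I)$. Hence $L_T$ is a fixpoint of $\Gamma_S^2$, and $L_S\subseteq L_T$. Also, $\Gamma_S^2(I)\supseteq\Gamma_T^2(I)$ for $I\subseteq L_T$. Induction on the iterates of $\Gamma_T^2$ gives $L_T\subseteq L_S$. Finally, $U_S=\Gamma_S(L_T)=U_T$.

For 3, let $I\supseteq L_S$. Then $\Gamma_S(I)\subseteq U_S$, so no deleted rule is applied and $\Gamma_T(I)=\Gamma_S(I)$. Hence $L_S$ is a fixpoint of $\Gamma_T^2$, and $L_T\subseteq L_S$. Part 1 gives the reverse inclusion, because $K\subseteq T$. Finally, $U_T=\Gamma_T(L_S)=U_S$. □

**Lemma 4 (Isolation).** *Let $f$ be $f^{wf}_A$ or $f^{st}_A$. Its supports are the coherent derivations of $A$, and*

$$f(S)=\bigvee_{M\text{ a support}} f(S\setminus C(M)). \tag{3}$$

*Moreover, for a derivation $M$ of $A$, we have $f^{st}_A(S\setminus C(M))=1$ iff $M$ is active in some stable model of $S$.*

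*Proof.* By Lemma 2, every set on which $f$ is true contains a coherent derivation, and $f$ is true on every coherent derivation. Distinct derivations of $A$ are incomparable, so these are the supports.

By Lemmas 1(2) and 2(1), $f(S\setminus C(M))=1$ iff $M$ is active in $S\setminus C(M)$ under the relevant semantics. By Lemma 2(3), the stable models in which $M$ is active are the same for $S$ and for $S\setminus C(M)$. This proves the last statement, and (3) for $f^{st}_A$.

Now let $f=f^{wf}_A$. If $f(S\setminus C(M))=1$, then $H(M)\subseteq L_{S\setminus C(M)}$, and Lemma 3(2) gives $f(S)=1$. Conversely, let $f(S)=1$ and take $K$ from Lemma 3(1). Then $f(K)=1$, so $K$ contains a support $M$. Since $K$ has one rule per head, $K\subseteq S\setminus C(M)$. Hence $f(S\setminus C(M))=1$. □

**Lemma 5.** *Let $f$ be as in Lemma 4, and let $\mathcal D$ be a prime DNF of $f$. For each support $M$, put*

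$$\mathcal D_M=\{D\in\mathcal D: D^+\cap C(M)=\emptyset\}.$$

1. *Every $D\in\mathcal D_M$ has core $M$ and mentions no label of $C(M)$.*
2. *$S$ satisfies a member of $\mathcal D_M$ iff $f(S\setminus C(M))=1$.*
3. *$\mathcal D^\circ=\bigcup_M\mathcal D_M$ is a DNF of $f$. In particular, $\mathcal D^\circ=\mathcal D$ if $\mathcal D$ is irredundant.*

*Proof.* Let $D\in\mathcal D_M$. Since $f(D^+)=1$, the set $D^+$ contains a support. By Lemma 1(2), this can only be $M$.

Remove from $D$ its literals on $C(M)$, which are all negative, and call the result $D'$. If $S$ satisfies $D'$, then $S\setminus C(M)$ satisfies $D$. So $f(S\setminus C(M))=1$, and $f(S)=1$ by (3). Thus $D'$ implies $f$, and primality gives $D'=D$. This proves 1.

Next, $f(S\setminus C(M))=1$ iff $S\setminus C(M)$ satisfies some $D\in\mathcal D$. Any such $D$ belongs to $\mathcal D_M$. By 1, members of $\mathcal D_M$ do not distinguish $S$ from $S\setminus C(M)$. This proves 2, and 3 follows from 2 and (3). □

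### A.2 Evaluating causal values

A *proof* $\tau$ of $X$ is a finite tree consisting of a rule $r$ with head $X$ and a proof $\tau_Y$ for each positive body atom $Y$ of $r$. Put

$$term(\tau)=\Big(\prod_Y term(\tau_Y)\Big)\cdot r.$$

The least causal model of a positive program is reached by finitely many iterations of its direct consequence operator (Cabalar and Fandinno 2016, Theorem 1; Cabalar et al. 2014, Theorem 2). By distributivity, $J_S(X)$ is therefore the sum of the terms of the proofs of $X$ that are *active in $S$*, meaning that they use only rules of $S$ with no negated atom in $U_S$.

The term of a proof is below each of its labels and below the term of each subproof. Replacing a subproof by one of its own subproofs of the same atom can only increase the term. We may thus restrict the sum to *reduced* proofs, in which no head repeats along a branch.

For $S\subseteq Lb$, put

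$$\delta_S=\prod_{l\in S}{\sim}{\sim}l\;*\prod_{l\notin S}{\sim}l.$$

These values add up to $1$, and the product of two distinct ones is $0$.

**Lemma 6.** *For every subprogram $Q\subseteq P$ and every atom $X$,*

$$\mathbb W_Q(X)=\sum_S\delta_S*J_{S\cap Q}(X),\qquad \mathbb W_Q(\mathit{not}\ X)=\sum_{S:\,X\notin U_{S\cap Q}}\delta_S. \tag{4}$$

*Consequently, with $M$ ranging over the derivations of $X$,*

$$\mathbb W_Q(X)\approx\sum_M\Big(\prod M*\sum\{\delta_S: M\text{ is wf-active in }S\cap Q\}\Big). \tag{5}$$

*Proof.* Let $v_S(t)$ be the truth value of $\lambda^p(t)$ at $S$. For every finite term $t$,

$${\sim}t=\sum\{\delta_S:v_S(t)=0\}. \tag{6}$$

This follows by induction on $t$. The cases of labels and constants are immediate. For sums, products and applications, use the De Morgan laws and ${\sim}(t\cdot u)={\sim}(t*u)$. For negation, use that ${\sim}{\sim}t$ is the unique lattice complement of ${\sim}t$.

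By (6), only finitely many causal reducts can arise, so the alternating fixpoint is reached in finitely many steps and its values are finite terms. The homomorphism $v_S$ maps the causal operator of $Q$ to $\Gamma_{S\cap Q}$. It therefore maps $\mathbb L_Q$ to $L_{S\cap Q}$ and $\mathbb U_Q$ to $U_{S\cap Q}$. With (6), this gives the second equation in (4).

Suppose that $z$ has a lattice complement $z'$. Then $t=(z+z')\cdot t\le z\cdot t+z'$, so $z*t\le z\cdot t$. The reverse inequality always holds. Hence $z*t=z\cdot t$ for every $t$, and associativity gives

$$(z*t)\cdot r=z*(t\cdot r).$$

Products of negated values have complements, so they can be moved outside applications. Unfolding the least model of the reduct of $Q$ by $\mathbb U_Q$ now gives

$$\mathbb W_Q(X)=\sum_\tau\ term(\tau)*\prod_{Z\text{ negated in }\tau}{\sim}\mathbb U_Q(Z),$$

where $\tau$ ranges over the proofs of $X$ in $Q$.

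Multiply by $\delta_S$. By (6), an addend vanishes if it has a negated atom in $U_{S\cap Q}$, and otherwise becomes $\delta_S*term(\tau)$. It also vanishes if $\tau$ uses a label $l\notin S$, since $l*{\sim}l=0$. Summing over $S$ proves (4).

Finally, $term(\tau)$ is equivalent under $\approx$ to the product of its labels. The rules of an active proof contain a wf-active derivation, and every wf-active derivation is the set of rules of an active proof. Lattice absorption gives (5). □

### A.3 Proofs of Theorems 1 and 2

We prove both conclusions for $\mathcal D^\circ$, starting from any prime DNF $\mathcal D$. This suffices by Lemma 5(3). By Lemma 5(1), each member of $\mathcal D^\circ$ has a core, and those with core $M$ form $\mathcal D_M$.

Theorem 2 follows from Lemma 5(2) and the last statement of Lemma 4, since every active derivation is a support.

For Theorem 1, note that $l=l*({\sim}l+{\sim}{\sim}l)=l*{\sim}{\sim}l$. Thus every $D\in\mathcal D_M$ satisfies

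$$D^c=\prod M*\sum\{\delta_S:S\text{ satisfies }D\}.$$

By Lemma 5(2),

$$\sum_{D\in\mathcal D_M}D^c=\prod M*\sum\{\delta_S:f^{wf}_A(S\setminus C(M))=1\}. \tag{7}$$

The only derivation of $A$ in $P\setminus C(M)$ is $M$. By (5), the right side of (7) is equivalent under $\approx$ to $\mathbb W_{P\setminus C(M)}(A)$. An incoherent derivation is never active and contributes $0$. Summing over $M$ proves the general statement.

If $P$ is stratified, the two semantics agree on all subprograms. By Lemma 4, the condition in (7) then says that $M$ is wf-active in $S$. Summing over $M$ and applying (5) with $Q=P$ completes the proof. □

### A.4 Proof of Theorem 3

By the hypothesis and the properties of $v_S$ above, every $S$ has the same well-founded model in $P$ and $Q$. By Lemma 4, every atom has the same coherent derivations in both programs. Call these sets *supports* in this proof.

*Step 1: a rule belonging to a support has the same head in both programs.*

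Let $M$ be a support for an atom $X$. Its top rule is the only member of $M$ that lies in no smaller support $M'\subsetneq M$ for any atom. Indeed, the other rules of $M$ derive all their heads without it, so each lies in a smaller derivation, which is coherent. On the other hand, a derivation inside $M$ that contains the top rule derives $X$, and so equals $M$.

The top rule of $M$ is therefore the same in both programs. Every rule in a support is the top rule of a support for its own head, which proves the step.

*Step 2: if a derivation $M$ of $X$ is wf-active in $S$ in $P$, then it is so in $Q$.*

Working in $P$, obtain $S'$ from $S$ by deleting the rules whose head is outside $U_S$. Put $T=S'\setminus C(M)$. Then $M\subseteq T$, and the atoms negated in $M$ have no rules in $T$. Hence $H(M)\subseteq L_T$. By Lemma 3(2) and 3(3), the sets $T$, $S'$ and $S$ have the same well-founded model.

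Since $X\in L_T$, some derivation of $X$ is wf-active in $T$ in $Q$. It is a support for $X$ contained in $T$, so it equals $M$ by Lemma 1(2) applied in $P$. Thus the atoms negated in $M$ in $Q$ lie outside $U_T=U_S$, as required.

*Step 3: $J^P_S\le J^Q_S$.*

We show by induction that $term(\tau)\le J^Q_S(X)$ for every reduced proof $\tau$ of $X$ in $P$ that is active in $S$. Write $term(\tau)=\pi\cdot r$, where $r$ is the root and $\pi$ is the product of the terms of the immediate subproofs.

The rules of $\tau$ contain a wf-active derivation $M$ of $X$. It contains $r$, the only rule of $\tau$ with head $X$. By Steps 1 and 2, $M$ is a wf-active derivation in $Q$ with the same heads and with top rule $r$.

Each positive body atom $Y$ of $r$ in $Q$ therefore belongs to $H(M)\setminus\{X\}$, and so is proved by a proper subproof $\tau'$ of $\tau$. By induction, $\pi\le term(\tau')\le J^Q_S(Y)$. Hence

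$$term(\tau)\le\Big(\prod_Y J^Q_S(Y)\Big)\cdot r\le J^Q_S(X).$$

By symmetry, $J^P_S=J^Q_S$. This argument uses only the CG axioms. Equation (4) now shows that $\mathbb W_P$ and $\mathbb W_Q$ agree on $X$ and $\mathit{not}\ X$, and hence also on $\mathit{undef}\ X$. □

### A.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4(1).** There are at most $|\mathcal D|$ supports, and each iteration enlarges $R$, so the running time is polynomial. By Section A.3, it suffices to show that the run for $M$ selects $\mathcal D_M$.

We prove the invariant $R\cap C(M)=\emptyset$, which holds initially. Let $D$ be the conjunction chosen in some iteration. Let $g$ be the disjunction of the members of $\mathcal D$ whose labels all lie in the current $R$.

The literals of $D$ on $R$ form a proper subconjunction. By primality it does not imply $f$, and so it does not imply $g$. Since $g$ depends only on $R$, there is a set $T\subseteq R\cup D^+$ that satisfies $D$ and has $g(T)=0$.

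By (3), $f(T\setminus C(M'))=1$ for some support $M'$. By Lemma 1(2), $M'\subseteq T$. As $D$ is open, $M'=M$. Thus $T\setminus C(M)$ satisfies some $D'\in\mathcal D$.

The invariant gives $g(T\setminus C(M))=g(T)=0$, so $lab(D')\not\subseteq R$. Also,

$$D'^+\subseteq(R\cup D^+)\setminus C(M).$$

Hence $D'$ is open and $D'^+\setminus R\subseteq D^+\setminus R$. The choice of $D$ forces equality. It follows that $D^+\cap C(M)=\emptyset$. By Lemma 5(1), $lab(D)\cap C(M)=\emptyset$, which preserves the invariant.

At termination, every selected conjunction is in $\mathcal D_M$ by the invariant. Conversely, let $D\in\mathcal D_M$. Then $R\cup D^+$ avoids $C(M)$, so it contains no other support. Since $D$ is not open, $lab(D)\subseteq R$ and $D$ is selected. □

**Proof of Theorem 5.** Write $f=f^{st}_A$. Call $T\supseteq M$ *conclusive* if $f(T\setminus\{r\})=0$ for every $r\in M$. We claim that a conclusive $T$ satisfies

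$$f(T)=f(T\setminus C(M)). \tag{8}$$

If $f(T)=0$, this follows from (3). Otherwise, take a stable model $I$ of $T$ containing $A$. If some $r\in M$ had a negated atom in $I$, then $I$ would also be a stable model of $T\setminus\{r\}$, which is impossible. So $M$ is active in $I$, and Lemma 4 gives (8).

Take as candidates the sets $E\subseteq Lb\setminus M$ of size at most $k$. With $|M|+1$ experiments for each, find $f(S\setminus E)$ and discard $E$ unless $S\setminus E$ is conclusive. By Lemma 1(2), $C(M)$ remains.

Suppose two remaining candidates $E,E'$ have different values. Query $f(S\setminus(E\cup E'))$. The answer differs from one of the two values, say from $f(S\setminus E')$. Equation (8) for $T=S\setminus E'$ then shows that $E\ne C(M)$, so discard $E$.

Each such experiment removes a candidate. Eventually all remaining values equal $f(S\setminus C(M))$, which is the required answer by Lemma 4. This proves the upper bound.

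For the lower bound, take labels $m,e$ and disjoint blocks $B_1,\dots,B_k$ of $q$ labels each. For $z\in B_1\times\dots\times B_k$, let $Q_z$ contain

$$m:\ p\leftarrow\mathit{not}\ c\qquad\qquad e:\ c\leftarrow x_{1,q-1},\dots,x_{k,q-1}$$

and, for each $i$, the chain

$$x_{i,1}\qquad x_{i,j}\leftarrow x_{i,j-1}\ \ (2\le j\le q-1)\qquad p\leftarrow x_{i,q-1}.$$

Label this chain by $B_i$, with $z_i$ on its last rule. Obtain $Q_0$ from any $Q_z$ by making $e$ a fact for a new atom. All these programs are acyclic, and $M=\{m\}$ is a support for $p$ with $k$ competitors. For $S=Lb$, it is active in $Q_0$ and in no $Q_z$.

In $Q_0$, the provenance of $p$ is true on $T$ iff $m\in T$ or $T$ contains a block. The provenance in $Q_z$ differs from this at the single set $Lb\setminus\{z_1,\dots,z_k\}$.

Run an algorithm with at most $t$ experiments on $Q_0$. For some $z$, it queries the exceptional set with probability at most $t/q^k$. Its acceptance probabilities on $Q_0$ and $Q_z$ differ by at most that amount, and they must differ by at least $1/3$. Hence $t\ge q^k/3$. □

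**Proof of Theorem 4(2).** Use the same programs with $q=2$ and $B_i=\{a_i,b_i\}$. Let $\psi$ be a CNF over $a_1,\dots,a_k$ with at most one model and no tautological clause. Form the DNF

$$\bigvee_i(a_i\wedge b_i)\ \vee\ (m\wedge\neg e)\ \vee\ \bigvee_i(m\wedge\neg a_i\wedge\neg b_i)\ \vee\bigvee_{\kappa\text{ a clause of }\psi}(m\wedge\neg\kappa).$$

It differs from the provenance in $Q_0$ exactly on the sets that contain $m$ and $e$, contain exactly one label of each block, and satisfy $\psi$. It is therefore the provenance in $Q_0$ if $\psi$ is unsatisfiable, and the provenance in some $Q_z$ otherwise.

Deciding whether $\{m\}$ is active thus distinguishes CNFs with no model from CNFs with exactly one. A polynomial-time algorithm for that task implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986). □

### A.6 Proof of Theorem 6

We write $[\varphi]$ for the truth value of $\varphi$.

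**Lemma 7.** *For a nonempty union $V$ of derivations of $A$, let*

$$\mu(V)=\sum_{T\subseteq V}(-1)^{|V\setminus T|}\,[A\in Cn(T)].$$

*Then $\mu(V)=\pm1$ if $V$ is tight, and $\mu(V)=0$ otherwise.*

*Proof.* Negative literals play no part here, so erase them. Group the sets $T$ by $E=Cn(T)$, where $A\in E$. If $E\ne H(V)$, Lemma 1(1) gives a rule $r\in V$ with a positive body atom outside $E$. Adding or removing $r$ preserves the condition $Cn(T)=E$ and changes the sign, so this group sums to zero. Therefore $\mu(V)=\sigma(V)$, where

$$\sigma(V)=\sum_{T\subseteq V:\ Cn(T)=H(V)}(-1)^{|V\setminus T|}.$$

We prove the assertion for $\sigma$ by induction on the number of rules, for all labelled positive programs in which every body atom is a head. The empty program is tight and has $\sigma=1$. A nonempty program without facts has a cycle and has $\sigma=0$. Otherwise, take a fact $e$ with head $X$.

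If $X$ has another rule $r$, the sets containing $e$ cancel in pairs by adding or removing $r$. Thus $\sigma(V)=-\sigma(V\setminus\{e\})$. Deleting $e$ changes neither the heads nor the dependency graph.

If $e$ is the only rule for $X$, only the sets containing $e$ contribute. Thus $\sigma(V)=\sigma(V')$, where $V'$ results from deleting $e$ and erasing $X$ from all bodies. Since $X$ lies on no cycle, $V'$ is tight iff $V$ is.

In both cases the induction hypothesis applies. □

**Proof of Theorem 6.** Let $\mathcal M$ be the family of minimal sets on which the common response $F$ is positive. By Lemma 2, in either program these are the coherent derivations contained in some $\omega$ of positive weight. Every derivation active in a case of positive weight belongs to $\mathcal M$. Inclusion–exclusion gives

$$F(S)=\sum_V d(V)N_V(S)=\sum_V d(V)N'_V(S), \tag{9}$$

where $V$ ranges over the unions of nonempty subfamilies of $\mathcal M$, and

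$$d(V)=\sum_{\emptyset\ne\mathcal G\subseteq\mathcal M:\ \bigcup\mathcal G=V}(-1)^{|\mathcal G|-1}.$$

We claim that $N_V=N'_V$ whenever $d(V)\ne0$, and use induction on $|V|$. Let $C$ and $C'$ be the competitors of $V$ in $P$ and $P'$.

First suppose that $S$ avoids $C$ or avoids $C'$. By Lemma 1(2), every member of $\mathcal M$ contained in $S$ is contained in $V$. So only subsets of $V$ contribute to either sum in (9). The proper subsets contribute equally by induction. Hence $N_V(S)=N'_V(S)$.

By Lemma 2(3), $N_V$ is unchanged by deleting $C$ from its argument, and $N'_V$ is unchanged by deleting $C'$. For arbitrary $S$, put $T=S\setminus(C\cup C')$. Then

$$N_V(S)=N_V(S\setminus C)=N'_V(S\setminus C)=N'_V(T),$$
$$N'_V(S)=N'_V(S\setminus C')=N_V(S\setminus C')=N_V(T).$$

The two right sides agree, because $T$ avoids $C$. This proves the claim.

For part 1, $V$ is active in some case of positive weight, so all derivations of $A$ inside $V$ belong to $\mathcal M$. In particular, $V$ is also a union of derivations in $P'$. For $T\subseteq V$, inclusion–exclusion gives

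$$\sum_{V'\subseteq T}d(V')=[A\in Cn(T)],$$

where $d$ is zero on sets that are not such unions. By Möbius inversion, $d(V)=\mu(V)$. Since $V$ is tight, Lemma 7 gives $d(V)\neq0$, and the claim applies.

For part 2, a family not contained in $\mathcal M$ has weight zero in both programs. For nonempty $\mathcal G\subseteq\mathcal M$, the cases with exactly these active derivations have total weight

$$\sum_{\mathcal G\subseteq\mathcal G'\subseteq\mathcal M}(-1)^{|\mathcal G'\setminus\mathcal G|}\,N_{\bigcup\mathcal G'}(S).$$

For each union in this sum, either both $N$ and $N'$ vanish identically, or part 1 applies to one of the two programs. The sums therefore agree.

For the converse, let $V$ be coherent and not tight. Let $w_0$ and $w_1$ be uniform on the sets $\omega\subseteq V$ with $|V\setminus\omega|$ even and odd, respectively. By Lemma 2(2), their responses satisfy

$$F_0(S)-F_1(S)=2^{1-|V|}\sum_{\omega\subseteq V}(-1)^{|V\setminus\omega|}\,[A\in Cn(S\cap\omega)].$$

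If $V\not\subseteq S$, the addends cancel by adding or removing a rule of $V\setminus S$. If $V\subseteq S$, the sum is $\mu(V)=0$. So the responses coincide. However, $V$ is active only when $\omega=V$. Hence $N_V(Lb)$ equals $2^{1-|V|}$ under $w_0$ and $0$ under $w_1$. □
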